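\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hD}{\widehat\Delta_n}
\newcommand{\hth}{\hat\theta_n}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{The runs estimator of the extremal index at all run lengths,\\
and a test of the $D^{(d)}(u_n)$ condition with prescribed level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The runs estimator measures the clustering of extremes by counting long gaps between the $k$ largest of $n$ observations. Cai studied its asymptotic normality for a fixed run length $d$ under the $D^{(d)}(u_n)$ condition, and later work treats one slowly growing run length. We prove a Gaussian approximation that holds simultaneously for all run lengths from $1$ to $n$. Under absolute regularity and a second moment condition, it holds if and only if the cluster sizes satisfy Lindeberg's condition. Neither $D^{(d)}(u_n)$ nor regular variation is assumed. After a logarithmic correction, the fluctuations over long run lengths form a Brownian motion. When the bias is negligible, this gives confidence intervals for the extremal index and a test of $D^{(d)}(u_n)$ with normal critical values. The test is consistent also when the condition fails for every $d$.
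\end{abstract}

\section{Introduction}

Large values of a time series often arrive in groups. The extremal index $\theta$ summarises this tendency. It is the reciprocal of the limiting mean cluster size \cite{Lead}, and also the limiting probability that an exceedance is the last of its cluster \cite{OB}. The second description leads to the runs estimator, which is the proportion of the $k$ largest observations that are followed by $s-1$ observations below the threshold. In practice the run length $s$ is chosen after comparing several values. To justify this, one needs the joint law of the estimates over all $s$.

The available limit theorems are of two kinds. The first concerns windows much shorter than the mean distance $n/k$ between exceedances. Hsing \cite{Hsing} treated $m$-dependent sequences, and Weissman and Novak \cite{WN} a deterministic threshold. Cai \cite{Cai} allowed $\phi$-mixing and an order statistic as threshold, for a fixed run length $d$ at which a strong form of the $D^{(d)}(u_n)$ condition of \cite{CHM} holds; see also \cite{CLSW}. The closest later results are those of Drees and Neblung \cite{DN} and Cissokho and Kulik \cite{CK}, which build on \cite{DR}. They dispense with $D^{(d)}(u_n)$ by taking one deterministic run length that tends to infinity and is $o(\min\{\sqrt k,n/k\})$. Both assume a summability condition on joint exceedances, and regular variation when the threshold is random. The second kind concerns windows of order $n/k$. It covers the intervals estimator \cite{FS,Rob} and estimators based on block maxima \cite{RSF,BB}.

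We prove one approximation that covers both scales, the range between them and everything beyond (Theorem \ref{thm:main}). We also show that a Lindeberg condition, of the type used as a sufficient condition in \cite{DR,DN}, is necessary for it, and is already necessary for the usual limit at a single run length. We know of no earlier result with either property. This identifies exactly when the main theorem of \cite{Cai} holds (Corollary \ref{cor:cai}), and extends it to run lengths chosen from the data with no fixed upper bound.

The approximation also answers questions left open in \cite{Cai}. The procedure given there for checking $D^{(d)}(u_n)$ has a degenerate limit, and hence no significance level. Its behaviour when the condition fails for all $d$ was not determined, and confidence intervals were left for future work. Theorem \ref{thm:test} and Corollary \ref{cor:est} address these points. Other checks based on inter-exceedance times have been proposed in \cite{SD,HF25}. Our approximations are centred at finite-threshold quantities. As in all the work above, a bias condition is needed to replace these by their limits.

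Section \ref{sec:main} states the results and Section \ref{sec:ex} treats examples. The main proofs are in Appendix \ref{app:A}, and auxiliary results are in Appendix \ref{app:B}.

\section{Estimators and asymptotic properties}\label{sec:main}

\subsection{Preliminaries}

Let $(X_i)$ be strictly stationary with continuous marginal distribution function $F$, and put $U_i=1-F(X_i)$. Write $M_{i,j}=\max_{i\le a\le j}X_a$ and $mU_{i,j}=\min_{i\le a\le j}U_a$, with the values $-\infty$ and $1$ if $i>j$. Let $k\to\infty$ and $p:=k/n\to0$. With $X_{n-k,n}$ the $(k+1)$th largest observation, the runs estimator is
\[
\hD(s)=\frac1k\sum_{i=1}^{n-s+1}\one\{M_{i+1,i+s-1}\le X_{n-k,n}<X_i\},\qquad 1\le s\le n .
\]
Its population counterpart at the threshold actually used is $\Delta(\hat t,s)$, where
\[
\Delta(t,s)=\P(mU_{2,s}\ge t\mid U_1<t),\qquad \hat t=1-F(X_{n-k,n}).
\]
We write $\Delta(s)=\lim_{t\to0}\Delta(t,s)$ if the limit exists. A deterministic sequence $t=t_n$ is called \emph{local} if $t=p(1+O(k^{-1/2}))$.

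Let $\bar U_i$ be $U_i$ clipped to $[p/2,3p/2]$. Let $\beta_n(l)$ and $\phi_n(l)$ be the maxima over $j$ of the $\beta$- and $\phi$-mixing coefficients between $(\bar U_1,\dots,\bar U_j)$ and $(\bar U_{j+l},\dots,\bar U_n)$. Then $\beta_n\le\phi_n$. We make two assumptions.
\begin{itemize}
\item[(B1)] There are positive integers $l_n,r_n$ with $l_n/r_n\to0$, $r_np\to0$ and $(n/r_n)\beta_n(l_n)\to0$.
\item[(B2)] With $S(t)=\#\{1\le i\le r_n:U_i<t\}$, the sequence $c_n=\E S(p)^2/(r_np)$ is bounded, and $\E S(t)^2-\E S(p)^2=o(r_np)$ for every local $t$.
\end{itemize}

For a finite set $\cE$ of integers, let $\xi(\cE,s)$ be the number of $i\in\cE$ such that $\cE\cap(i,i+s)=\emptyset$. Take $\cE=\{1\le i\le r_n:U_i<p\}$, and let $(\xi_n(s))_{s\ge1}$ have the law of $(\xi(\cE,s))_{s\ge1}$ given $\cE\ne\emptyset$. Thus $\xi_n(1)$ is the size of a cluster, $\xi_n(s)$ is the number of pieces into which run length $s$ cuts it, and $\xi_n(s)=1$ for $s\ge r_n$. Put
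\[
\theta_n=\frac1{\E\xi_n(1)}=\frac{\P(\cE\neq\emptyset)}{r_np},\qquad
\sigma_n^2=\theta_n^3\operatorname{Var}\xi_n(1)=\theta_n^2c_n-\theta_n,\qquad x_s=\theta_n sp .
\]
A deterministic sequence $d_n\le r_n$ is called \emph{separating} if $\E\xi_n(d_n)^2\to1$. The sequence $r_n$ is always separating. Lindeberg's condition for the cluster size is
\begin{itemize}
\item[(L)] $\E[\xi_n(1)^2\one\{\xi_n(1)>\epsilon\sqrt k\}]\to0$ for every $\epsilon>0$.
\end{itemize}
Given (B1), Lemma \ref{lem:suff} shows that (B2) and (L) both hold if $\limsup_n\phi_n(a)<1$ for some fixed $a$. They also hold under the usual summability condition
\begin{equation}\label{eq:S}
\lim_{a\to\infty}\limsup_{n\to\infty}\frac1p\sum_{i=a}^{r_n}\P(U_1<3p/2,\ U_{1+i}<3p/2)=0 .
\end{equation}

\subsection{Estimation of $\Delta(t,s)$ for all $s$}

Let $(V_n(s))_{s\ge1}$ be a centred Gaussian sequence with the covariances of $(\xi_n(s))_{s\ge1}$. Let $B$ be a standard Brownian bridge independent of $V_n$. In Theorems \ref{thm:main} and \ref{thm:BM}, the law of $(X_i)$ may depend on $n$.

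\begin{theorem}\label{thm:main}
Assume (B1) and (B2). The following statements are equivalent.
\begin{itemize}
\item[(i)] Condition (L) holds.
\item[(ii)] For some separating sequence $d_n$, the L\'evy distance between the law of $\sqrt k(\hD(d_n)-\Delta(\hat t,d_n))$ and $N(0,\sigma_n^2)$ tends to zero.
\item[(iii)] For each $n$, the pair $(V_n,B)$ can be defined jointly with the data so that
\[
\max_{1\le s\le n}\Big|\sqrt k\big(\hD(s)-\Delta(\hat t,s)\big)-\sqrt{\theta_n}\,\big\{V_n(s)-\Delta(p,s)V_n(1)+B(e^{-x_s})\big\}\Big|\pto0 .
\]
\end{itemize}
\end{theorem}

The term $V_n(s)$ comes from gaps inside clusters, the bridge from gaps between clusters, and the term in $V_n(1)$ from fixing the number of exceedances.

To compare with \cite[Theorem 2.2]{Cai}, we recall its conditions. Here $d$ is fixed and $x,y\in[1/2,3/2]$.
\begin{itemize}
\item[(A1)] $l_n/r_n\to0$, $r_np\to0$ and $(n/r_n)\phi_n(l_n)\to0$.
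\item[(A2)] $p^{-1}\sum_{i=d+1}^{r_n}\P(U_1<px<mU_{2,d},\ U_i<py)\to0$.
\item[(A3)] $p^{-1}\sum_{i=1}^{r_n}\P(U_1<px,\ U_{1+i}<py)\to\Lambda_1(x,y)<\infty$.
\item[(A4)] $p^{-1}\sum_{i=1}^{r_n}\P(U_1<p,\ U_{1+i}<p<mU_{i+2,i+d})\to\lambda_1$.
\item[(A5)] For some $\rho>0$, $t^{-1}\P(mU_{1,j}<t)=\ell_j+O(t^\rho)$ for $j=d-1,d$, and $k=o(n^{2\rho/(2\rho+1)})$.
\end{itemize}
Under these conditions, $D(u_n)$ and $\sum_{i=r_n}^n(1-i/n)\phi_n(i)\to0$, that theorem states that, with $\theta=\ell_d-\ell_{d-1}$,
\begin{equation}\label{eq:cai}
\sqrt k(\hD(d)-\theta)\dto N(0,\sigma^2),\qquad \sigma^2=\theta(1-2\lambda_1)+\theta^2(2\Lambda_1(1,1)-1).
\end{equation}
In \cite{Cai}, $\phi_n$ is defined from the indicators $\one\{U_i\le p\}$ alone. The proof there uses mixing at all levels $px$, as in our definition, and a continuous limit process in $x$. We make both requirements explicit.

\begin{corollary}\label{cor:cai}
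Assume (A1)--(A5), with $\Lambda_1$ continuous at $(1,1)$. Then (B1) and (B2) hold, $d$ is separating, $\lambda_1=1-\theta$ and $\sigma_n^2\to\sigma^2$. Moreover, \eqref{eq:cai} holds if and only if (L) holds, and hence if and only if Theorem \ref{thm:main}(iii) holds.
\end{corollary}

\begin{remark}
If $\sup_n\phi_n(l)\to0$ as $l\to\infty$, which corresponds to the mixing assumption in the first arXiv version of \cite{Cai}, then (L) is automatic. With the later assumption (A1) it has to be added; see Proposition \ref{prop:counter}.
\end{remark}

\subsection{A correction based on the stable tail dependence function}

Distinct clusters that fall within distance $s$ of each other are merged by $\hD(s)$. This causes a bias of order $sp$, which we now remove. Let $G(t,s)=\P(mU_{1,s}\ge t)=1-t\sum_{j\le s}\Delta(t,j)$ and $\widehat G_n(s)=1-p\sum_{j\le s}\hD(j)$. Define
\[
\theta(t,s)=\frac{\log G(t,s)-\log G(t,s-1)}{\log(1-t)},\qquad
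\hth(s)=\frac{\log\widehat G_n(s)-\log\widehat G_n(s-1)}{\log(1-p)} .
\]
The ratio $\log\widehat G_n(s)/\log(1-p)$ estimates $\ell_s$, the stable tail dependence function of $(X_1,\dots,X_s)$ at $(1,\dots,1)$. So $\hth(s)$ is a sample version of the identity $\Delta(s)=\ell_s-\ell_{s-1}$ of \cite{Cai}. It is closely related to the estimators based on truncated gaps in \cite{SD,HF22}. We estimate $c_n$ by
\[
\hat c_n=\frac1k\#\big\{(i,j)\in\{1,\dots,n\}^2:\ |i-j|\le n/k,\ \min(X_i,X_j)>X_{n-k,n}\big\}-2 ,
\]
a variant of the variance estimator in \cite{RSF}. Statistics are given an arbitrary value when they are undefined, an event whose probability tends to zero. Fix any $\tau>0$, for instance $\tau=1$, and put $s_\tau=\lfloor\tau n/k\rfloor$.

\begin{theorem}\label{thm:BM}
Assume (B1), (B2) and (L). The construction in Theorem \ref{thm:main} can be chosen so that, for a standard Brownian motion $\W$ independent of $V_n$,
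\[
\max_{1\le s\le s_\tau}\Big|\sqrt k\big(\hth(s)-\theta(\hat t,s)\big)-\sqrt{\theta_n}\big\{V_n(s)-\theta_n\E\xi_n(s)\,V_n(1)+\W(e^{x_s}-1)\big\}\Big|\pto0 .
\]
Furthermore, $\max_{s\le s_\tau}|\theta(\hat t,s)-\theta_n\E\xi_n(s)|\pto0$ and $\hat c_n-c_n\pto0$.
\end{theorem}

\begin{remark}
The average of $\hth(1),\dots,\hth(s_\tau)$ is essentially the sliding blocks estimator of \cite{RSF}. With $x=\theta_n\tau$, the theorem gives it the variance $\sigma_n^2+2\theta_n(e^x-1-x-x^2/2)/x^2$. This agrees with the formula in that paper.
\end{remark}

For a max-stable sequence, $G(t,s)=(1-t)^{\ell_s}$, so $\theta(t,s)=\Delta(s)$ exactly. In general, the centring is controlled by short-range quantities. The next bound uses a standard argument for return times; compare \cite{HSV}.

\begin{proposition}\label{prop:bias}
Assume (B1) and (B2), and let $t$ be local. There is a constant $C$ such that, for large $n$, all $b\ge1$ and all $1\le d\le s\le s_\tau$,
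\[
|\theta(t,s)-\Delta(t,d)|\le C\big[\Delta(t,d)-\Delta(t,d+b)+(d+b)p+\min\{\phi_n(b),\beta_n(b)/p\}\big].
\]
\end{proposition}

\subsection{Testing the $D^{(d)}(u_n)$ condition}

In this subsection and the next, $(X_i)$ is a fixed sequence with extremal index $\theta$, and (B1), (B2) and (L) hold. By Proposition \ref{prop:red}, $\theta_n\to\theta>0$ and $\Delta(p,d)=\theta_n\E\xi_n(d)+o(1)$ for fixed $d$. By Theorem \ref{thm:BM}, $\tilde\theta:=\hth(s_\tau)\pto\theta$.

Suppose that $\Delta(d)$ exists. Under $D(u_n)$, the $D^{(d)}(u_n)$ condition amounts to $\Delta(d)=\theta$; see \cite{OB,CHM} and \cite[Section 2.2]{Cai}. We test this against $\Delta(d)>\theta$ with
\[
T_n(d)=\sqrt{\frac{k}{\tilde\theta(e^{\tau\tilde\theta}-1)}}\ \max_{d\le s\le s_\tau}\big(\hth(d)-\hth(s)\big).
\]
Under the null hypothesis, $d$ is separating if $\xi_n(1)^2$ is uniformly integrable, for example under \eqref{eq:S}. The bias condition we need is
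\begin{equation}\label{eq:H}
\max_{d\le s\le s_\tau}|\theta(t,s)-\theta(t,d)|=o(k^{-1/2})\quad\text{for every local }t .
\end{equation}
It can be checked with Proposition \ref{prop:bias}.

\begin{theorem}\label{thm:test}
(a) If $d$ is separating and \eqref{eq:H} holds, then $T_n(d)\dto|Z|$, where $Z\sim N(0,1)$.

(b) If $\Delta(d)>\theta$, then $\P(T_n(d)>c\sqrt k)\to1$ for some $c>0$. No bias condition is needed for this.
\end{theorem}

\begin{proof}
For a separating $d_n$, Lemma \ref{lem:chain}(c), applied to the variables $\xi_n(s)-1$, gives
\begin{equation}\label{eq:Vsmall}
\E\max_{s\ge d_n}|V_n(s)|\le C\|\xi_n(d_n)-1\|_2\to0,\qquad\text{and clearly}\quad \max_{s\ge d_n}\E\xi_n(s)\to1 .
\end{equation}
Since \eqref{eq:H} holds for every local sequence, it holds uniformly on $|t/p-1|\le M/\sqrt k$ for each $M$. By \eqref{eq:that}, it holds at $\hat t$ in probability. Theorem \ref{thm:BM} now gives
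\[
\sqrt k(\hth(d)-\hth(s))=-\sqrt{\theta_n}\,\W(e^{x_s}-1)+o_p(1)
\]
uniformly in $d\le s\le s_\tau$. Part (a) follows from the reflection principle. For (b), the same theorem gives $\hth(d)-\hth(s_\tau)\pto\Delta(d)-\theta$.
\end{proof}

Rejecting when $T_n(d)$ exceeds the normal $(1-\alpha/2)$-quantile therefore has asymptotic level $\alpha$. Suppose next that all $\Delta(d)$ exist, and put
\[
d^*=\inf\{d:\Delta(d)=\theta\}\le\infty,\qquad \hat d^*=\min\{d\le s_\tau:T_n(d)\le\log k\}.
\]
If $d^*$ is finite and satisfies the assumptions of (a), then $\P(\hat d^*=d^*)\to1$. If $d^*=\infty$, then $\hat d^*\pto\infty$. No prior bound on $d^*$ is required.

\subsection{Estimation of $\theta$}

\begin{corollary}\label{cor:est}
(a) Let $d_n$ be separating. Let $\hat d$ be any function of the data with $\P(\hat d\ge d_n)\to1$ and $\hat d\,k/n\pto0$. Then
\[
\sqrt k\big(\hD(\hat d)-\Delta(\hat t,\hat d)\big)\quad\text{and}\quad\sqrt k\big(\hth(\hat d)-\theta(\hat t,\hat d)\big)
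\]
both differ by $o_p(1)$ from the $N(0,\sigma_n^2)$ variable $-\theta_n^{3/2}V_n(1)$. Also, $\tilde\theta^2\hat c_n-\tilde\theta-\sigma_n^2\pto0$.

(b) With $\hat v=\tilde\theta^2\hat c_n+\tilde\theta(e^{\tau\tilde\theta}-2)$, we have $\sqrt{k/\hat v}\,\big(\tilde\theta-\theta(\hat t,s_\tau)\big)\dto N(0,1)$.
\end{corollary}

\begin{proof}
For (a), evaluate Theorems \ref{thm:main} and \ref{thm:BM} at $s=\hat d$, and use \eqref{eq:Vsmall}, \eqref{eq:mean} and $x_{\hat d}\pto0$. For (b), the Gaussian term at $s_\tau$ has variance $\sigma_n^2+\theta_n(e^{\tau\theta_n}-1)+o(1)$, which is bounded away from zero.
\end{proof}

Thus any selection rule covered by (a) leaves the asymptotic variance unchanged. If $\theta(t,s_\tau)=\theta+o(k^{-1/2})$ for local $t$, part (b) gives an asymptotically exact confidence interval for $\theta$. It needs no $D^{(d)}(u_n)$ condition, and it remains valid when $\sigma_n\to0$, where \eqref{eq:cai} is degenerate.

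\section{Examples}\label{sec:ex}

We consider the stationary versions of the six models in \cite{Cai}. In each, $(\epsilon_i)$ is i.i.d.
\begin{itemize}
\item An i.i.d.\ sequence, and moving maxima of finitely many Fr\'echet variables.
\item Max-AR: $X_i=\max(zX_{i-1},\epsilon_i)$, with unit Fr\'echet noise and $0<z<1$.
\item AR-N and AR-C: $X_i=zX_{i-1}+\epsilon_i$, with normal or Cauchy noise and $0<|z|<1$.
\item ARCH: $X_i=(2\cdot10^{-5}+0.7X_{i-1}^2)^{1/2}\epsilon_i$, with standard normal noise.
\end{itemize}

\begin{proposition}\label{prop:models}
Let $k\to\infty$ and $k=o(n/\log n)$. Then all six models satisfy (B1), \eqref{eq:S}, (B2) and (L), and every $d_n\to\infty$ with $d_n\le r_n$ is separating.
\end{proposition}

In particular, Corollary \ref{cor:est}(a) applies with $\hat d=\lceil n/(k\log k)\rceil$.

The first three models have max-stable dependence, so $\theta(t,s)=\theta$ for $s\ge d^*$. The interval and the test are then valid for all $k$ in the proposition. For Max-AR, $\theta=1-z$ and $c_n\to(1+z)/(1-z)$, so
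\[
\sqrt k(\hth(2)-\theta)\dto N(0,\theta(1-\theta)).
\]
By contrast, $\Delta(t,2)=\theta-\theta(1+\theta)t/2+O(t^2)$, so $\hD(2)$ has this limit only if $k=o(n^{2/3})$.

For AR-C, $d^*=2$ if $z>0$ and $d^*=3$ if $z<0$ \cite{Cai}. Suppose $X_1>u\ge M_{2,d^*}$, and let $i$ be the time of the next exceedance. Then $\epsilon_i>(1-z)u$ in the first case, and $z\epsilon_{i-1}+\epsilon_i>(1-z^2)u$ in the second. These events are independent of $X_1$, so $\Delta(t,d^*)-\Delta(t,d^*+b)\le Cbt$. Proposition \ref{prop:bias}, with $b$ a large multiple of $\log n$, gives \eqref{eq:H} for $k=o((n/\log n)^{2/3})$.

For ARCH, $\Delta(d)>\theta$ for every $d$ \cite{Cai}. Each $D^{(d)}(u_n)$ is therefore rejected with probability tending to one. We do not derive the rate of the bias for this model.

The last example shows that \eqref{eq:cai} needs a condition such as (L). It has long clusters that contribute to $\Lambda_1$ but are too rare to appear in the sample.

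\begin{proposition}\label{prop:counter}
There are a stationary sequence and a sequence $k$ that satisfy all the conditions listed for \eqref{eq:cai}, with $\phi_n$ as defined in \cite{Cai}, $d=2$, $\theta=1/2$ and $\sigma^2=1/8$, but for which $\sqrt k(\hD(2)-\theta)\pto0$.
\end{proposition}

\section{Conclusion}

Under (B1) and (B2), the normal approximation at one separating run length is equivalent to a Gaussian approximation at all run lengths, and both are equivalent to Lindeberg's condition. The uniform statement supports data-driven run lengths, confidence intervals and a test of $D^{(d)}(u_n)$ with prescribed level. We have not studied the choice of $k$, finite-sample accuracy, or cluster sizes with infinite variance.

\appendix
\section{Proofs of the main theorems}\label{app:A}

Conditions (B1) and (B2) are assumed throughout this appendix. Write $r=r_n$, $l=l_n$, $\beta=\beta_n(l)$, $m=\lfloor n/r\rfloor$ and $q=\theta_nrp$. By (B1), $k\beta=o(rp)$. Block $j$ consists of the times in $((j-1)r,jr]$. Let $S_j(t)$ count the $U_i<t$ in block $j$, and let $S_j''(t)$ count those in its last $l$ positions. Define
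\[
e_i(t,s)=\one\{U_i<t\le mU_{i+1,i+s-1}\},\qquad g(t,s)=\E e_1(t,s)=t\Delta(t,s),
\]
\[
N(t,s)=\sum_{i=1}^ne_i(t,s),\qquad \nu(t,s)=\frac{N(t,s)-ng(t,s)}{\sqrt k}.
\]

We use two elementary facts. First, among $s$ consecutive times at most one has $e_i(t,s)=1$. In particular, $|k\hD(s)-N(\hat t,s)|\le1$ almost surely. Second, inserting one exceedance switches on at most one $e_i$ and switches off at most one. Hence, for $t<t'$ and $a\ge1$,
\begin{equation}\label{eq:insert}
\Big|\sum_{i=1}^a\big(e_i(t',s)-e_i(t,s)\big)\Big|\le\#\{1\le i<a+s:\ t\le U_i<t'\}.
\end{equation}
Taking $a=n-s+1$, or taking expectations and letting $a\to\infty$, we get
\begin{equation}\label{eq:lip}
|N(t',s)-N(t,s)|\le N(t',1)-N(t,1)+1,\qquad |g(t',s)-g(t,s)|\le t'-t .
\end{equation}

A sequence $s=s_n$ is \emph{short} if $s\le r$, and \emph{long} if $sp$ is bounded away from $0$ and $\infty$. We sum over blocks of length $r$ in the first case, and over blocks of length of order $1/p$ in the second. An incomplete last block contributes to $\sqrt k\,\nu(t,s)$ at most $S_{m+1}(t)+rt$ or $O(1)$, respectively, and is omitted.

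The first step is a reduction to independent blocks. Let $\cE_j=\{1\le i\le r:U_{(j-1)r+i}<p\}$, and let a prime denote intersection with $[1,r-l]$. By Berbee's lemma (see Lemma \ref{lem:block}), we can couple $\cE_1',\dots,\cE_m'$ with independent copies. Complete each copy by drawing its last $l$ positions from their conditional law. This gives i.i.d.\ sets $\cE_j^*$, $j\ge1$, distributed as $\cE_1$, with
\begin{equation}\label{eq:couple}
\P(\cE_j'=\cE_j^{*\prime}\text{ for all }j\le m)\ge1-m\beta\to1 .
\end{equation}
For short $s$, put $y_j^*=\xi(\cE_j^*,s)$. For long $s$, put $h=\lfloor s/r\rfloor$ and
\[
y_j^*=\one\{\cE_j^*\ne\emptyset,\ \cE_{j+1}^*=\dots=\cE_{j+h}^*=\emptyset\}.
\]

\begin{proposition}\label{prop:red}
If $s$ is short or long and $t$ is local, then
\begin{equation}\label{eq:red}
\nu(t,s)=\nu(p,s)+o_p(1)=\frac1{\sqrt k}\sum_{j=1}^m(y_j^*-\E y_j^*)+o_p(1).
\end{equation}
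Moreover, for every $\tau>0$,
\begin{equation}\label{eq:mean}
\max_{s\le n}\big|\Delta(t,s)-\theta_n(\E\xi_n(s)-1+e^{-x_s})\big|\to0,\qquad\max_{s\le s_\tau}|G(t,s)-e^{-x_s}|\to0 .
\end{equation}
For a fixed sequence with extremal index $\theta$, we have $\theta_n\to\theta>0$.
\end{proposition}

\begin{proof}
For the first equality in \eqref{eq:red}, apply Lemma \ref{lem:block} to $D=\sum_{i\le L}(e_i(t,s)-e_i(p,s))$. If $s$ is short, take $L=r$. Then $\E D^2=o(rp)$ by \eqref{eq:insert} and Lemma \ref{lem:mom}. If $s$ is long, take $L=s$. Then $|D|\le1$ and $\P(D\ne0)\le2s|t-p|\to0$.

For the second equality, let $n_j$ be the sum of $e_i(p,s)$ over block $j$. Define $y_j'$ and $y_j^{*\prime}$ like $y_j^*$, but from $(\cE_j')$ and $(\cE_j^{*\prime})$.

Let $s$ be short. Then
\[
|n_j-y_j'|\le S_j''(p)+\one\{S_j(p)S_{j+1}(p)>0\},
\]
which has second moment $o(rp)$ by Lemma \ref{lem:mom}. Likewise $\E(y_j^*-y_j^{*\prime})^2=o(rp)$. Lemma \ref{lem:block}, \eqref{eq:couple} and independence allow us to replace $n_j$ by $y_j'$, $y_j^{*\prime}$ and $y_j^*$ in turn in the centred sum. Also $\E n_1=\E y_1^*+o(rp)$.

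Let $s$ be long, and take $L=hr$. The sums $\sum_{j\le h}n_j$ and $\sum_{j\le h}y_j'$ take values in $\{0,1\}$ and depend on the first $3L$ observations. Suppose that $\cE_j=\cE_j'$ for all $j\le3h$. If $j\le h$ and $j+a$ are consecutive nonempty blocks, the gap between their exceedances lies in $((a-1)r,(a+1)r)$. So $n_j=y_j'$ unless $a\in\{h,h+1\}$. The two sums therefore differ with probability at most
\[
3hlp+2h\big((rp)^2+\beta\big)\to0 ,
\]
and Lemma \ref{lem:block} applies. Similarly, $\sum_{j\le h}y_j^*$ and $\sum_{j\le h}y_j^{*\prime}$ differ with probability at most $2hlp\to0$, and the successive differences of this form are $1$-dependent.

On the event in \eqref{eq:couple}, the sums of $y_j'$ and $y_j^{*\prime}$ over $j\le m$ differ by at most one. Coupling only the first $2h$ blocks shows that $h|\E y_1'-\E y_1^{*\prime}|\le2h\beta$, so the means of these sums differ by at most $2m\beta\to0$. This proves \eqref{eq:red}. The same bounds give $\E n_1=\E y_1^*+o(rp)$.

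Now $\E n_1=rp\Delta(p,s)$, while $\E y_1^*$ equals $q\E\xi_n(s)$ or $q(1-q)^h$. This gives the first part of \eqref{eq:mean} at $t=p$, along short and long sequences. Both terms in it are nonnegative and nonincreasing in $s$. Up to $o(1)$, both therefore lie in $[\theta_ne^{-\theta_n\delta},\theta_n]$ for $r\le s\le\delta/p$, and in $[0,e^{-\theta_n/\delta}]$ for $s\ge1/(\delta p)$. Since $\liminf\theta_n>0$, letting $\delta\to0$ gives uniformity. We pass to local $t$ by \eqref{eq:lip}. Summing over $s$ gives the second part.

Finally, $G(p,\lfloor1/p\rfloor)\to e^{-\theta}$ by the definition of the extremal index. Hence $\theta_n\to\theta$.
\end{proof}

Next put $I=\int_0^\infty B(e^{-y})\,dy$ and
\[
W_n(s)=\sqrt{\theta_n}\big\{V_n(s)+B(e^{-x_s})-\theta_n^{-1}\Delta(p,s)I\big\}.
\]
If $\Gamma$ is standard exponential, then $(B(e^{-x}))_{x\ge0}$ and $I$ have jointly the same covariances as $(\one\{\Gamma>x\})_{x\ge0}$ and $\Gamma$.

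\begin{proposition}\label{prop:gauss}
Assume (L). Then $\max_{s\le n}|\nu(t,s)-\nu(p,s)|\pto0$ for every local $t$. Moreover, $(V_n,B)$ can be defined jointly with the data so that $\max_{s\le n}|\nu(p,s)-W_n(s)|\pto0$.
\end{proposition}

\begin{proof}
Call a sequence of random functions on $\{1,\dots,n\}$ \emph{regular} if, for every $\epsilon>0$, there are $\delta>0$ and deterministic partitions into a bounded number of intervals with the following two properties. The left endpoints lie in $[1,r]\cup[\delta/p,1/(\delta p)]$. For large $n$, the largest oscillation over an interval exceeds $\epsilon$ with probability at most $\epsilon$. Common refinements of such partitions are of the same type.

\emph{Step 1: $\nu(t,\cdot)$ is regular for local $t$.} For $r\le L\le n$, let
\[
\Omega_L=\max_{L\le s\le2L}|\nu(t,s)-\nu(t,L)|.
\]
The functions $f_s=\sum_{i\le L}(e_i(t,L)-e_i(t,s))$, $L\le s\le 2L$, are monotone in $s$, with envelope $\Phi=f_{2L}\in\{0,1\}$. Apply Lemma \ref{lem:block}, and Lemma \ref{lem:chain}(a) within each group. The incomplete block adds at most $2\E\Phi/\sqrt k$ in mean. Hence, outside an event of probability $n\beta/L$, $\Omega_L$ is bounded by a variable with mean at most $C\sqrt{\E\Phi/(Lp)}$.

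Suppose that $3L\le n$. By stationarity, $\E\Phi$ is at most twice the probability that $e_i(t,L)\ne e_i(t,2L)$ for some $i\le\lceil L/2\rceil$. That event requires exceedances in both $[1,\lceil L/2\rceil]$ and $[L+1,3L]$. So $\E\Phi\le C((Lp)^2+\beta)$.

Use this bound for $L=2^ar\le\delta/p$, and the bound $\E\Phi\le1$ for $L=2^aL_0\le n$, where $L_0=\lfloor1/(\delta p)\rfloor$ and $a=0,1,\dots$. The exceptional events have total probability at most $4n\beta/r\to0$. Outside them, the oscillations of $\nu(t,\cdot)$ on $[r,\delta/p]$ and on $[L_0,n]$ are bounded by a variable with mean at most
\[
C\big(\sqrt\delta+\sqrt{\beta/(rp)}\big)=C\sqrt\delta+o(1).
\]
For small $\delta$, each of these two ranges can therefore be taken as one interval.

On $[1,r]$, use Lemma \ref{lem:block} with $L=r$, and Lemma \ref{lem:chain}(b) with
\[
f_s=(rp)^{-1/2}\sum_{i\le r}e_i(t,s),\qquad \Phi=(rp)^{-1/2}S(t).
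\]
The required Lindeberg condition holds by Lemma \ref{lem:mom}. On $[\delta/p,L_0]$, use the same lemmas with $L=L_0$ and $f_s=\sum_{i\le L_0}e_i(t,s)\le1+\delta^{-2}$. In both cases the groups with one element are negligible. This completes Step 1.

\emph{Step 2: $W_n$ is regular.} For $V_n$ this follows from Lemma \ref{lem:chain}(c), since $V_n(s)=0$ for $s\ge r$. For $B(e^{-x_s})$ it follows from uniform continuity of $B$. For $\Delta(p,s)I$ it follows from monotonicity and \eqref{eq:mean}.

\emph{Step 3: finitely many run lengths.} Consider finitely many sequences $s$, each short or long. Let $j_1<j_2<\cdots$ be the indices with $\cE_j^*\ne\emptyset$, let $K=\#\{a:j_a\le m\}$, and put $\Gamma_a=q(j_{a+1}-j_a)$. The $\Gamma_a$ are i.i.d.\ scaled geometric variables with mean one. They are independent of the i.i.d.\ sets $\cE_{j_a}^*$.

Put $R_a=\xi(\cE_{j_a}^*,s)$ for short $s$, and $R_a=\one\{\Gamma_a>qh\}$ for long $s$. Then $\sum_{j\le m}y_j^*=\sum_{a\le K}R_a$ and $\E y_1^*=q\E R_1$. Since $j_1$ and $j_{K+1}-m$ are geometric with mean $1/q$, we have $\sum_{a\le K}\Gamma_a=mq+O_p(1)$. So \eqref{eq:red} becomes
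\[
\nu(p,s)=\frac1{\sqrt k}\sum_{a=1}^K(R_a-\Gamma_a\E R_1)+o_p(1).
\]
The summands are i.i.d.\ and centred, with bounded variance, and $K=\theta_nk+o_p(k)$. By Kolmogorov's inequality, $K$ can be replaced by $\lfloor\theta_nk\rfloor$. The summands satisfy Lindeberg's condition, by (L) and $\sup_n\E\Gamma_1^4<\infty$.

Further, $\Gamma_1\dto\Gamma$, $\E R_1=\Delta(p,s)/\theta_n+o(1)$, and $qh=x_s+o(1)$ for long $s$. Thus the covariances of the sums differ by $o(1)$ from those of the variables $W_n(s)$. By the central limit theorem, every subsequence has a further subsequence along which the vectors $(\nu(p,s))_s$ and $(W_n(s))_s$ have the same limit law.

\emph{Step 4: conclusion.} Take a common partition for $\nu(t,\cdot)$, $\nu(p,\cdot)$ and $W_n$. Along subsequences, each left endpoint is short or long. The first claim follows from \eqref{eq:red}. Step 3 shows that the Prokhorov distance between the laws of $\nu(p,\cdot)$ and $W_n$ on $(\mathbb R^n,\|\cdot\|_\infty)$ tends to zero. Strassen's theorem gives a coupling under which their distance tends to zero in probability. We attach the data and $(V_n,B)$ to it through their conditional laws.
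\end{proof}

\begin{proposition}\label{prop:thr}
Let $1\in\mathcal S_n\subset\{1,\dots,n\}$. Suppose that $\max_{s\in\mathcal S_n}|\nu(t,s)-\nu(p,s)|\pto0$ for every local $t$. Then this also holds at $t=\hat t$, and
\begin{equation}\label{eq:that}
\sqrt k(\hat t/p-1)=-\nu(p,1)+o_p(1)=O_p(1).
\end{equation}
Moreover, uniformly in $s\in\mathcal S_n$,
\begin{equation}\label{eq:lin}
\sqrt k\big(\hD(s)-\Delta(\hat t,s)\big)=\nu(p,s)-\Delta(p,s)\nu(p,1)+o_p(1).
\end{equation}
\end{proposition}

\begin{proof}
Write $t_y=p(1+y/\sqrt k)$. For fixed $a$ and $\epsilon>0$, the assumption gives $N(t_{a+\epsilon},1)-N(t_a,1)=\sqrt k(\epsilon+o_p(1))$. By \eqref{eq:lip},
\[
|\nu(t_y,s)-\nu(t_a,s)|\le2\epsilon+o_p(1)
\]
uniformly in $s$ and $y\in[a,a+\epsilon]$. Using a finite grid, we obtain $\nu(t_y,s)=\nu(p,s)+o_p(1)$ uniformly in $s\in\mathcal S_n$ and $|y|\le M$, for every $M$.

In particular, $(N(t_y,1)-k)/\sqrt k=y+\nu(p,1)+o_p(1)$ uniformly in $|y|\le M$. Here $\nu(p,1)=O_p(1)$ by \eqref{eq:red} and (B2). Since $N(t,1)\le k$ if and only if $t\le\hat t$, we get \eqref{eq:that}, and then the claim at $\hat t$. Finally,
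\[
\sqrt k\big(\hD(s)-\Delta(\hat t,s)\big)=\nu(\hat t,s)+\Delta(\hat t,s)\sqrt k(\hat t/p-1)+O(k^{-1/2}),
\]
and $|\Delta(\hat t,s)-\Delta(p,s)|\le2|\hat t-p|/p$ by \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (i). Propositions \ref{prop:gauss} and \ref{prop:thr} give the uniform approximation $W_n(s)-\Delta(p,s)W_n(1)$. The terms in $I$ cancel because $\Delta(p,1)=1$, and $B(e^{-x_1})\pto0$. This is (iii).

Statement (iii) implies (ii) with $d_n=r$, because $V_n(r)=0$, $x_r\to0$ and $\Delta(p,r)=\theta_n+o(1)$.

Assume (ii). By \eqref{eq:red}, Proposition \ref{prop:thr} applies to $\mathcal S_n=\{1,d_n\}$ without (L). We have $\E(\xi_n(d_n)-1)^2\to0$ and $\Delta(p,d_n)=\theta_n+o(1)$. So \eqref{eq:lin} and \eqref{eq:red} give
\[
\sqrt k\big(\hD(d_n)-\Delta(\hat t,d_n)\big)=\frac1{\sqrt k}\sum_{j=1}^m\big(\one\{\cE_j^*\ne\emptyset\}-\theta_n|\cE_j^*|\big)+o_p(1).
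\]
The summands are i.i.d.\ and centred, and the normalised sum has variance $\sigma_n^2+o(1)$. Pass to a subsequence along which $\sigma_n$ converges. If the limit is positive, Feller's converse to the central limit theorem gives
\[
\E\big[(1-\theta_n\xi_n(1))^2\one\{|1-\theta_n\xi_n(1)|>\epsilon\sqrt k\}\big]\to0\qquad(\epsilon>0).
\]
If the limit is zero, this holds because $\E(1-\theta_n\xi_n(1))^2=\sigma_n^2/\theta_n$. Since $\liminf\theta_n>0$, (L) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
All remainders below are uniform in $s\le s_\tau$, and we write $x=x_s$. By Propositions \ref{prop:gauss} and \ref{prop:thr},
\[
\frac{\sqrt k}{p}\big(p\hD(s)-g(\hat t,s)\big)=W_n(s)+o_p(1),\qquad
\sqrt k\big(G(\hat t,s-1)-\widehat G_n(s-1)\big)=p\sum_{j<s}W_n(j)+o_p(1).
\]
Here $\max_s|W_n(s)|=O_p(1)$ by Lemma \ref{lem:chain}(c), and $G(\hat t,s-1)=e^{-x}+o_p(1)$ by \eqref{eq:mean}. Put $\hat\eta=p\hD(s)/\widehat G_n(s-1)$ and $\eta=g(\hat t,s)/G(\hat t,s-1)$. Both are $O_p(p)$, and
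\[
\hth(s)=\frac{\log(1-\hat\eta)}{\log(1-p)},\qquad\theta(\hat t,s)=\frac{\log(1-\eta)}{\log(1-\hat t)} .
\]
Hence $\theta(\hat t,s)=e^x\Delta(p,s)+o_p(1)=\theta_n\E\xi_n(s)+o_p(1)$. The mean value theorem and \eqref{eq:that} give
\begin{align*}
\sqrt k\big(\hth(s)-\theta(\hat t,s)\big)&=\sqrt k(\hat\eta-\eta)/p+\theta(\hat t,s)\sqrt k(\hat t/p-1)+o_p(1)\\
&=e^x\{W_n(s)-\Delta(p,s)W_n(1)\}+e^{2x}\Delta(p,s)\,p\sum_{j<s}W_n(j)+o_p(1).
\end{align*}
Recall that $V_n(s)=0$ for $s\ge r$ and that $x_r\to0$. Up to $o_p(1)$, the first term is therefore
\[
\sqrt{\theta_n}\{V_n(s)-\theta_n\E\xi_n(s)V_n(1)+e^xB(e^{-x})\}.
\]
In the second term the indices $j\le r$ are negligible, and the rest is a Riemann sum. By \eqref{eq:mean}, this term equals, up to $o_p(1)$,
\[
\sqrt{\theta_n}\,e^x\int_0^x\big(B(e^{-y})-e^{-y}I\big)dy=\sqrt{\theta_n}\Big(I-e^x\int_x^\infty B(e^{-y})dy\Big).
\]
Define
\[
\W(e^x-1)=e^xB(e^{-x})+I-e^x\int_x^\infty B(e^{-y})dy .
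\]
This continuous Gaussian process has the covariances of $a_0-a_x$, where $a_x=e^x\one\{\Gamma>x\}(\Gamma-x-1)$. Lack of memory gives $\E a_x=0$ and $\E a_xa_y=e^x$ for $x\le y$. So $\E(a_0-a_x)(a_0-a_y)=e^x-1$, and $\W$ is a standard Brownian motion. The same structure is known for the mean residual life process of an exponential sample \cite{HW}.

It remains to treat $\hat c_n$. The number of pairs is monotone in the level, so by \eqref{eq:that} we may replace $\hat t$ by a local $t$. Write $S_j=S_j(t)$. With probability tending to one the incomplete block is empty. The number of pairs then lies between the two sums
\[
\sum_{j,j'\le m,\ |j-j'|\le h}S_jS_{j'},\qquad h=\lfloor1/(rp)\rfloor\pm1 .
\]
We split each sum into three parts.

For $j=j'$, use the coupling of Lemma \ref{lem:block} and split according to whether $S_j\le\epsilon\sqrt k$. The truncated part of $k^{-1}\sum S_j^2$ has variance $O(\epsilon^2)$. The rest has mean $o(1)$ by Lemma \ref{lem:mom}. Hence $k^{-1}\sum S_j^2=c_n+o_p(1)$.

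The terms with $|j-j'|=1$ have total mean $o(k)$, by Lemma \ref{lem:mom}.

Divide the other terms into nine classes, according to the residues of $j$ and $j'$ modulo $3$. In each class some residue is unused. Deleting the blocks with that residue leaves double blocks, which can be coupled with independent copies with error at most $m\beta$. Since $|j-j'|\ge2$, the two factors of a term lie in different double blocks. After coupling, the means over all classes add up to $2mh(rt)^2(1+o(1))=2k(1+o(1))$. Two terms are correlated only if they share one or both double blocks. By Cauchy--Schwarz, each class has variance $O(mh^2(rp)^3+mh(rp)^2)=O(k)$. This part is therefore $2k+o_p(k)$.
\end{proof}

\section{Lemmas and remaining proofs}\label{app:B}

\begin{lemma}\label{lem:block}
Assume (B1). Let $r\le L\le n$, $J=\lfloor n/L\rfloor$ and $\zeta_j=(\bar U_i:(j-1)L<i\le(j+2)L)$. The indices $1,\dots,J$ can be split into at most six groups so that, outside an event of probability at most $J\beta$, the $\zeta_j$ in each group equal i.i.d.\ copies of $\zeta_1$. Consequently, if $D=D_n$ satisfies $\E D(\zeta_1)^2=o(Lp)$, then
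\[
\sum_{j\le J}\big(D(\zeta_j)-\E D(\zeta_1)\big)=o_p(\sqrt k).
\]
\end{lemma}

\begin{proof}
Berbee's lemma \cite{Berbee} states that, given random vectors $Y$ and $Y'$, there is a copy of $Y'$ that is independent of $Y$ and differs from $Y'$ with probability equal to their $\beta$-coefficient. Apply it successively within each residue class modulo $4$ of the indices $j\le J-2$. Let each of the last two indices form its own group. The consequence follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $(f_s)$ be finitely many functions, monotone in $s$, with $0\le f_s\le\Phi$ and $\E\Phi^2\le A$. For i.i.d.\ $\zeta_j$, let $\mathbb G f=J^{-1/2}\sum_{j\le J}(f(\zeta_j)-\E f)$.
\begin{itemize}
\item[(a)] $\E\max_s|\mathbb Gf_s|\le C\|\Phi\|_2$ for a universal constant $C$.
\item[(b)] Let everything except $A$ depend on $n$, and suppose that $\E\Phi^2\one\{\Phi>a\sqrt J\}\to0$ for all $a>0$. For every $\epsilon>0$, the index set can be partitioned into a bounded number of intervals so that the largest oscillation of $\mathbb Gf_s$ over an interval has mean at most $\epsilon+o(1)$. The partition does not depend on $J$.
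\item[(c)] Both statements hold for a centred Gaussian process with the covariances of $(f_s)$. No Lindeberg condition is needed in that case.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma 19.34 and Corollary 19.35 of \cite{vdV}. For a class with envelope $\Phi$ and $L_2$ bracketing numbers $\mathcal N(u)$, put $\mathcal J(\eta)=\int_0^\eta\sqrt{1+\log\mathcal N(u)}\,du$. Then $\E\sup|\mathbb Gf|\le C\mathcal J(\|\Phi\|_2)$. If every member of the class has $\|f\|_2<\eta$, then also
\[
\E\sup|\mathbb Gf|\le C\mathcal J(\eta)+C\sqrt J\,\E\Phi\one\{\Phi>a\sqrt J\},\qquad a=\eta/\sqrt{1+\log\mathcal N(\eta)}.
\]

The function $\mu(s)=\E\Phi f_s$ is monotone, and $\|f_s-f_{s'}\|_2^2\le|\mu(s)-\mu(s')|$. Grouping the indices by the value of $\lfloor\mu(s)/u^2\rfloor$ gives $\mathcal N(u)\le1+\|\Phi\|_2^2/u^2$. This proves (a).

For (b), use this partition with $u=\eta$. The differences $f_s-f_{s'}$ within its intervals have norm below $\eta$ and bracketing numbers at most $(1+4A/u^2)^2$. In the displayed bound, the first term is small for small $\eta$, uniformly in $n$. The second tends to zero for fixed $\eta$. Part (c) follows from the same entropy bounds and Dudley's inequality.
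\end{proof}

\begin{lemma}\label{lem:mom}
Assume (B1) and (B2), and let $t$ be local. Then $\liminf\theta_n>0$ and $\E\xi_n(1)^2=O(1)$. The quantities $\E S_1''(t)^2$, $\E(S(t)-S(p))^2$ and $\P(S_1(t)S_2(t)>0)$ are $o(rp)$. Under (L), so is $\E S(t)^2\one\{S(t)>\epsilon\sqrt k\}$ for every $\epsilon>0$. Under (L), or if $\phi_n(l)\to0$, so is $\E S_1(t)S_2(t)$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $(rp)^2\le q\E S(p)^2$. Hence $\theta_n\ge1/c_n$ and $\E\xi_n(1)^2=c_n/\theta_n\le c_n^2$. The next three claims follow from
\[
\lfloor r/l\rfloor\E S_1''(t)^2\le\E S(t)^2,\qquad \E(S(t)-S(p))^2\le|\E S(t)^2-\E S(p)^2|
\]
and $\P(S_1(t)S_2(t)>0)\le lt+(rt)^2+\beta$. The claim on truncation follows from
\[
S(t)^2\one\{S(t)>2a\}\le4S(p)^2\one\{S(p)>a\}+4(S(t)-S(p))^2 .
\]

For the last claim we omit $t$ and put $S_1'=S_1-S_1''$. By Cauchy--Schwarz, $\E S_1''S_2=o(rp)$. Under (L), truncating both factors at $\sqrt k$ gives
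\[
\E S_1'S_2\le(rt)^2+k\beta+2\big(\E S^2\cdot\E S^2\one\{S>\sqrt k\}\big)^{1/2}=o(rp).
\]
If $\phi_n(l)\to0$, use instead Ibragimov's inequality $\operatorname{Cov}(S_1',S_2)\le2\phi_n(l)^{1/2}\E S^2$.
\end{proof}

\begin{lemma}\label{lem:suff}
Assume (B1), and either \eqref{eq:S} or $\limsup_n\phi_n(a)<1$ for some $a$. Then $\xi_n(1)^2$ is uniformly integrable, and (B2) and (L) hold. Under \eqref{eq:S}, every $d_n\to\infty$ with $d_n\le r$ is separating.
\end{lemma}

\begin{proof}
Let $\bar S=S(3p/2)$. We first show that
\begin{equation}\label{eq:UI}
\lim_{b\to\infty}\limsup_{n\to\infty}(rp)^{-1}\E\bar S^2\one\{\bar S>b\}=0 .
\end{equation}
In the $\phi$-mixing case, conditioning on the time of the $j$th exceedance gives
\[
\P(\bar S\ge j+a)\le(\phi_n(a)+3rp/2)\P(\bar S\ge j),\qquad j\ge1 .
\]
Since $\P(\bar S\ge1)\le3rp/2$, this implies \eqref{eq:UI}.

Under \eqref{eq:S}, let $R_b$ count the ordered pairs of these exceedances at distance at least $b$. Then $\lim_b\limsup_n\E R_b/(rp)=0$. We have $\bar S^2\le2b\bar S+R_b$, so $\bar S^2\le2R_b$ on $\{\bar S>4b\}$. This gives \eqref{eq:UI}. The last claim of the lemma follows from $\xi(\cE_1,d)(\xi(\cE_1,d)-1)\le R_d$.

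Relation \eqref{eq:UI} yields uniform integrability, (L) and boundedness of $c_n$. It also yields the second part of (B2), because
\[
|\E S(t)^2-\E S(p)^2|\le2br|t-p|+\E\bar S^2\one\{\bar S>b\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cai}]
Condition (A1) implies (B1). Condition (B2) follows from (A3), monotonicity in the level and continuity of $\Lambda_1$, since
\[
\E S(t)^2=rt+2\sum_{i<r}(r-i)\P(U_1<t,U_{1+i}<t).
\]
Write $S_j=S_j(p)$ and $\xi=\xi(\cE_1,d)$. Let $R$ count the pairs $i<j$ in $\cE_1$ with $e_i(p,d)=1$. By (A2), $\E R=o(rp)$. Since $\xi(\xi-1)\le2R$, the constant $d$ is separating. By \eqref{eq:mean} and (A5), $\theta_n\to\theta$.

Multiply the sums in (A3), at $(1,1)$, and in (A4) by $r$. They become expected numbers of pairs with first member in block $1$. Up to errors $O(\E S_1S_2)=o(rp)$, these are $\E S_1(S_1-1)/2$ and $\E[(S_1-1)\xi-R]$. Therefore
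\[
c_n\to1+2\Lambda_1(1,1),\qquad\lambda_1=\lim_n\theta_n\E[(\xi_n(1)-1)\xi_n(d)]=1-\theta .
\]
This gives $\sigma_n^2\to\sigma^2$. By (A5) and \eqref{eq:that}, $\sqrt k(\Delta(\hat t,d)-\theta)\pto0$. So \eqref{eq:cai} implies Theorem \ref{thm:main}(ii), and it follows from Theorem \ref{thm:main}(iii) at $s=d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $A=\{U_1<t\le mU_{2,d}\}$ and $A'=\{mU_{d+b+1,s}\ge t\}$. Then
\begin{gather*}
0\le\P(A\cap A')-g(t,s)\le g(t,d)-g(t,d+b),\qquad|\P(A')-G(t,s-1)|\le(d+b)t,\\
|\P(A\cap A')-\P(A)\P(A')|\le\min\{t\phi_n(b),\beta_n(b)\}.
\end{gather*}
Together these bound $|g(t,s)-g(t,d)G(t,s-1)|$. Divide by $tG(t,s-1)$. By \eqref{eq:mean}, $G(t,s-1)$ is bounded away from zero, and so $\theta(t,s)=g(t,s)/(tG(t,s-1))+O(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
The first two models are finitely dependent. The others are $\beta$-mixing at a geometric rate; see \cite{DE} for Max-AR, \cite{PT} for the AR models and \cite{CC} for ARCH. So (B1) holds with $l$ a large multiple of $\log n$ and $r=\lceil(l/p)^{1/2}\rceil$. By Lemma \ref{lem:suff}, it suffices to show that, for some $\varrho<1$ and all small $t$,
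\[
\P(U_1<t,U_{1+i}<t)\le Ct(t+\varrho^i),\qquad i\ge1 .
\]
This is clear under finite dependence. For AR-N it follows from Gebelein's inequality, by which the maximal correlation of a Gaussian pair equals its absolute correlation.

For AR-C and Max-AR, $X_{1+i}$ is the sum or the maximum of $z^iX_1$ and a variable that is independent of $X_1$ and has tail $O(1/u)$, uniformly in $i$. If $X_{1+i}>u$, one of the two exceeds $u/2$. This gives the bound with $\varrho=|z|$.

For ARCH, $X_{1+i}^2=\Pi_iX_1^2+R_i$. Here $(\Pi_i,R_i)$ is independent of $X_1$, $\E\Pi_i=0.7^i$ and $0\le R_i\le X_{1+i}^2$. Hence
\[
\P(X_1^2>v,X_{1+i}^2>v)\le\P(X_1^2>v)\P(X_1^2>v/2)+2\cdot0.7^i\,v^{-1}\E X_1^2\one\{X_1^2>v\}.
\]
The bound follows because $X_1$ is symmetric and $\P(X_1^2>v)\sim Cv^{-\kappa}$ for some $\kappa>1$ \cite{Goldie}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $(\omega_j,\kappa_j)$, $j\in\mathbb Z$, be i.i.d., with $\omega_j$ uniform on $(0,1)$. Put $b=b(v)=3+\lfloor\log\log(e/v)\rfloor$. Given $\omega_j=v$, let $\kappa_j$ equal $1$ with probability $(b-2)/b^2$, equal $b$ with probability $1/b^2$, and equal $2$ otherwise. Its conditional mean is $2$. Its conditional variance is at most $1$ and tends to $1$ as $v\to0$. Say that storm $j$ covers the times $j,\dots,j+\kappa_j-1$, and define
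\[
X_i=-\min\{\omega_j:\text{ storm }j\text{ covers }i\}.
\]
This sequence is stationary, with a continuous marginal law. Take $k=\lfloor\log\log\log n\rfloor$, $l=\lceil n^{1/4}\rceil$ and $r=\lceil n^{1/2}\rceil$.

The expected number of storms with $\omega_j<v$ that meet $[1,s]$ is $(s+1)v$. So $\P(M_{1,s}>-v)=(s+1)v+O(v^2)$ for fixed $s$. This gives (A5) with $\rho=1$ and $\theta=1/2$, and shows that level $t$ corresponds to $v\sim t/2$.

Configurations involving two storms contribute $O(rp)$ to the expressions in (A2)--(A4), and those in (A2) all involve two storms. Single storms give $\Lambda_1(x,y)=\frac34\min(x,y)$ and $\lambda_1=\frac12$, because the conditional means of $\kappa(\kappa-1)/2$ and $\kappa-1$ tend to $3/2$ and $1$. Stopping the sums at $r$ has no effect on the limits, since $\kappa_j>l$ requires $\omega_j\le v_l:=\exp(1-e^{l-2})$. Thus $\sigma^2=1/8$.

The $\beta$-coefficient of $(X_i)$ at lag $l$ is at most twice the probability that a storm $j\le0$ covers time $l$, and hence at most $4v_l$. In particular, $D(u_n)$ holds. Let $v$ correspond to level $p$. Any exceedance pattern on $[1,n]$ occurs if $\kappa_1=\dots=\kappa_n=1$, each $\omega_i$ lies in $(v/2,v)$ or $(1/2,1)$ as prescribed, and no earlier storm with $\omega_j<v$ reaches time $1$. For large $n$, every pattern therefore has probability at least $n^{-2n}/2$. The $\phi$-coefficient of \cite{Cai} at lag $l$ is then at most $8n^{2n}v_l=o(n^{-2})$. This gives (A1) and the summability condition.

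Finally, consider the storms with $\omega_j<p$ that meet $[1,n]$. We have $k/b(p)\to0$ and $np^2\to0$. So, with probability tending to one, there are more than $k/2+1$ of them, all have length $2$, no two overlap or are adjacent, and none covers time $1$ or $n$. On this event, $\hD(2)=\lfloor k/2\rfloor/k$.
\end{proof}

\end{document}
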